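# A Short Proof of the Optimal Allocation Theorem for Discrete-Time Exponential Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each period an agent divides one unit of time between a safe arm and a risky arm with exponential breakthroughs. Hu and Zou (2024) show that, for every prior strictly between the exploration threshold and one, the optimal plan is unique. After a finite, possibly empty, phase of full-time exploration, it stays interior forever and obeys an explicit recursion. This paper gives a short, self-contained proof of that theorem under the same assumptions. The proof rests on one identity for the difference of two adjacent marginal payoffs and on two brief inductions. It needs no value function, envelope theorem, concavity, or finite-horizon approximation.

Keywords: two-armed bandit; discrete time; exponential distribution; Euler equation; corner solutions.

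## 1 Introduction

This paper revisits the problem of an agent who must share her time between an activity of known value and a project that may be worthless. A good project eventually produces a breakthrough if it receives enough time, while a bad one never does. Each failure therefore makes her more pessimistic. If every period must go wholly to one activity, she abandons the project after finitely many failures. Hu and Zou (2024) discovered that divisible time changes the answer: an agent who starts exploring slows down but never quits.

Their main theorem (their Proposition 4) describes the optimal plan for any prior strictly between an explicit threshold and one. The plan is unique, its full-time periods all come first, and all later allocations are interior and satisfy a time-invariant backward recursion. An inequality on the parameters rules out full-time periods altogether.

The original proof first uses dynamic programming and the envelope theorem to establish perpetual exploration and the limiting belief. It then truncates the horizon and builds a family of paths backward from a free terminal belief. It shows that these paths vary monotonically with that belief, selects the one that matches the prior, and lets the horizon grow. Full-time periods are treated afterward.

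We work directly with the infinite sequence of allocations and make two observations. First, at an optimum, the gain from moving a little exploration from tomorrow to today satisfies the usual first-order sign conditions for today's allocation, *even if tomorrow's allocation is at a corner*. Second, if two plans satisfying these conditions ever differ, the gap between them grows geometrically, which is impossible in the unit interval. The second observation gives uniqueness. Existence follows from compactness, and the shape of the plan can be read from the sign conditions.

### Related Literature

The model, the theorem and the recursion are due to Hu and Zou (2024). Propositions 1, 2 and 3 below correspond to their Propositions 1, 2(i) and 4. Two devices also come from their paper: writing the payoff in terms of no-breakthrough probabilities, and combining consecutive first-order conditions to eliminate the distant future. We derive both afresh and assume none of their results. What we add is the treatment of both corners in Lemma 1, and the use of Lemma 2 in place of their construction and passage to the limit.

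Hu and Zou (2025) extend the model to teams. We know that paper only from its abstract, so our comparisons concern the 2024 proof. Cutoff rules for exponential bandits appear in Keller et al. (2005) and, in discrete time with binary actions, in Heidhues et al. (2015). Benkert and Letina (2025) obtain never-ending search in a different model, with heterogeneous projects.

The remaining ingredients are familiar. Weighing effort today against effort tomorrow is the Euler variation (see Stokey and Lucas (1989)), and it is central to the continuous-time experimentation model of Bonatti and Hörner (2011). Lemma 2 is an elementary version of the saddle-path reasoning of optimal growth theory, in which a wrong initial choice leads to an infeasible path.

## 2 The Model

Periods are indexed by $t\in\mathbb N=\{1,2,\dots\}$ and discounted by $\delta\in(0,1)$. The risky arm is good with prior probability $\pi_0$. An agent who gives it the fraction $a_t\in[0,1]$ of period $t$ earns $(1-a_t)\ell$ from the safe arm, where $\ell>0$. She obtains a breakthrough with probability $1-e^{-\lambda a_t}$ if the arm is good, where $\lambda>0$, and with probability zero otherwise. A breakthrough is worth $\gamma\ell$ per period from the next period on, where $\gamma>1$. Write $G=\gamma\ell/(1-\delta)$.

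Decisions are needed only while all trials have failed. A *plan* is therefore a sequence $\boldsymbol a=(a_t)\in[0,1]^{\mathbb N}$. For $t\ge0$, let

$$p_t=\pi_0e^{-\lambda(a_1+\dots+a_t)},\qquad S_t=1-\pi_0+p_t,\qquad \pi_t=\frac{p_t}{S_t}. \tag{1}$$

Then $S_t$ is the probability of no breakthrough in the first $t$ periods, and $\pi_t$ is the posterior in that event. In odds form,

$$\frac1{\pi_t}-1=e^{\lambda a_t}\Big(\frac1{\pi_{t-1}}-1\Big)=e^{\lambda(a_1+\dots+a_t)}\Big(\frac1{\pi_0}-1\Big). \tag{2}$$

In period $t$ the agent earns $(1-a_t)\ell$ with probability $S_{t-1}$ and $\gamma\ell$ otherwise. Her expected payoff is thus

$$V(\boldsymbol a)=G-\ell\sum_{t=1}^\infty\delta^{t-1}S_{t-1}(\gamma-1+a_t). \tag{3}$$

A plan is *optimal* if it maximizes $V$. Since every $S_t$ is positive, such a plan also remains optimal after any number of failures. Throughout, we maintain Hu and Zou's assumption

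$$\pi_{\min}:=\frac{1-\delta}{\delta\lambda(\gamma-1)}<\pi_0<1. \tag{4}$$

## 3 The Adjacent-Periods Approach

For any plan, define

$$k_t=(1-\delta)\Big(\frac1{\pi_{\min}}-\frac1{\pi_t}\Big),\qquad D_t=\delta\lambda a_{t+1}-\big(e^{\lambda a_t}-1\big)+k_t. \tag{5}$$

By (4), $k_0>0$. By (2), $k_t$ is a decreasing function of the total time $a_1+\dots+a_t$, and it tends to $-\infty$ if that total tends to infinity.

As (8) below shows, $D_t$ is proportional to the marginal gain from moving exploration from period $t+1$ to period $t$. That move, or its reverse, is infeasible when $a_{t+1}$ is at a corner. The first lemma shows that this obstacle can be ignored.

**Lemma 1** *An optimal plan $\boldsymbol a$ satisfies, for every $t\in\mathbb N$,*

$$a_t<1\ \Longrightarrow\ D_t\le0,\qquad\qquad a_t>0\ \Longrightarrow\ D_t\ge0. \tag{6}$$

**Proof.** With the other allocations fixed, (3) is an affine function of $a_t$ plus a multiple of $e^{-\lambda a_t}$. Differentiating gives

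$$m_t:=\frac1\ell\frac{\partial V}{\partial a_t}=-\delta^{t-1}S_{t-1}+\lambda\sum_{s=t}^\infty\delta^sp_s(\gamma-1+a_{s+1}). \tag{7}$$

All the $S_s$, $p_s$ and $a_s$ lie in $[0,1]$, so $m_t\to0$. Using $S_{t-1}=S_t+p_t(e^{\lambda a_t}-1)$, $S_t=p_t/\pi_t$ and $\delta\lambda(\gamma-1)=(1-\delta)/\pi_{\min}$, we obtain

$$m_t-m_{t+1}=\delta^{t-1}\big[-S_{t-1}+\delta S_t+\delta\lambda p_t(\gamma-1+a_{t+1})\big]=\delta^{t-1}p_tD_t. \tag{8}$$

Optimality in the single coordinate $a_t$ requires $m_t\le0$ if $a_t<1$, and $m_t\ge0$ if $a_t>0$. Hence (6) can fail only in the following two ways.

*Case 1: $m_t\le0<D_t$.* By (8), $m_{t+1}<m_t\le0$, so $a_{t+1}=0$. Then (5) gives

$$D_{t+1}\ge k_{t+1}=k_t\ge D_t>0.$$

Thus Case 1 holds again at $t+1$. By induction $0\ge m_t>m_{t+1}>\cdots$, which contradicts $m_s\to0$.

*Case 2: $m_t\ge0>D_t$.* By (8), $m_{t+1}>m_t\ge0$, so $a_{t+1}=1$. Then (5) and $k_{t+1}\le k_t$ give

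$$D_{t+1}\le\delta\lambda-(e^\lambda-1)+k_t\le D_t<0.$$

Thus Case 2 holds again at $t+1$. By induction $0\le m_t<m_{t+1}<\cdots$, which again contradicts $m_s\to0$. ■

The second lemma shows that the conditions (6) determine the plan.

**Lemma 2** *If two plans $\boldsymbol a$ and $\boldsymbol a'$ with the same prior satisfy (6) for all $t<T$, then $|a_t-a'_t|\le\delta^{T-t}$ for all $t\le T$. In particular, at most one plan satisfies (6) for all $t$.*

**Proof.** Put $d_t=a_t-a'_t$. We may assume that there is a first period $r\le T$ with $d_r\ne0$ and, by symmetry, that $d_r>0$.

Suppose $r\le t<T$ and $d_r,\dots,d_t>0$. Then $k_t\le k'_t$. Also $a_t>0$ and $a'_t<1$, so $D_t\ge0\ge D'_t$ by (6). Subtracting the two instances of (5) yields

$$\delta\lambda\,d_{t+1}\ \ge\ e^{\lambda a_t}-e^{\lambda a'_t}\ \ge\ \lambda\,d_t>0.$$

By induction, $0<d_t\le\delta^{T-t}d_T\le\delta^{T-t}$ for $r\le t\le T$. The last claim follows because $T$ can then be arbitrarily large. ■

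### 3.1 Basic properties of an optimal plan

In this subsection $\boldsymbol\alpha=(\alpha_t)$ is an optimal plan, and $\pi_t$, $k_t$, $D_t$ are evaluated along it.

**Proposition 1** *Under (4), $\alpha_t>0$ for every $t\in\mathbb N$. Consequently,*

$$D_t\ge0\ \text{ for all }t,\qquad\text{with equality whenever }\alpha_t<1. \tag{9}$$

**Proof.** Suppose $t$ is the first period with $\alpha_t=0$. By (5) and (6), $k_{t-1}=k_t\le D_t\le0$. Since $k_0>0$, we have $t\ge2$, and so $\alpha_{t-1}>0$. But then

$$D_{t-1}=k_{t-1}-\big(e^{\lambda\alpha_{t-1}}-1\big)<0,$$

contrary to (6). All allocations are therefore positive, and (6) becomes (9). ■

Although exploration never ends, its total amount is finite.

**Proposition 2** *Under (4), $\sum_t\alpha_t<\infty$, and $\pi_t$ decreases strictly to $\pi_{\min}$.*

**Proof.** By (5) and (9), $k_t\ge-\delta\lambda$ for all $t$, so $\sum_t\alpha_t<\infty$. In particular $\alpha_t\to0$, and (9) gives $D_t=0$ for all large $t$. Then (5) yields $k_t\to0$, that is, $\pi_t\to\pi_{\min}$. The decrease is strict by (2) and Proposition 1. ■

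### 3.2 The optimal plan

Hu and Zou distinguish two cases.

**Scenario I.** $\ \delta\pi_0\big(e^{-\lambda}(1+\lambda\gamma)-1\big)\le1-\delta$.

**Scenario II.** $\ \delta\pi_0\big(e^{-\lambda}(1+\lambda\gamma)-1\big)>1-\delta$.

**Proposition 3 (Hu and Zou's theorem)** *For every $\pi_0\in(\pi_{\min},1)$, exactly one plan $\boldsymbol\alpha$ is optimal. Its posteriors satisfy $\pi_{\min}<\pi_t<\pi_0$ for all $t\ge1$. In either scenario there is a unique $\tau\in\{0\}\cup\mathbb N$ such that $\alpha_t=1$ for $1\le t\le\tau$ and, for all $t>\tau$,*

$$\alpha_t=\frac1\lambda\ln\Big(1+\delta\lambda(\gamma-1+\alpha_{t+1})-\frac{1-\delta}{\pi_t}\Big)\in(0,1), \tag{10}$$

$$\pi_{t-1}=\frac{\pi_t}{\pi_t+e^{-\lambda\alpha_t}(1-\pi_t)}. \tag{11}$$

*In Scenario I, $\tau=0$, so that (10)–(11) hold in every period.*

**Proof.** The three remaining steps are given in the Appendix. ■

Equations (10)–(11) are equations (22)–(23) of Hu and Zou (2024). They write the range of beliefs as $\pi_{t-1}\in(\pi_{\min},\pi_0)$, which must be read as allowing the upper endpoint when $t=1$.

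### 3.3 Optimal vs. computed plans

The original proof also suggests an algorithm: run the recursion backward from a terminal belief chosen to match the prior. Proposition 3 does not depend on this construction. However, Lemma 2 justifies a version of it in both scenarios and bounds its error.

Fix $T\ge2$ and $x\in[\pi_{\min},\pi_0]$. Set $a_t=0$ for $t\ge T$ and $b_{T-1}=x$. For $t=T-1,\dots,1$, set

$$a_t=\min\Big\{1,\ \frac1\lambda\ln\Big(1+\delta\lambda(\gamma-1+a_{t+1})-\frac{1-\delta}{b_t}\Big)\Big\},\qquad b_{t-1}=\frac{b_t}{b_t+e^{-\lambda a_t}(1-b_t)}.$$

**Corollary 1** *Under (4), some $x$ gives $b_0=\pi_0$. For any such $x$, $|a_t-\alpha_t|\le\delta^{T-t}$ for all $t\le T$.*

**Proof.** If $a_{t+1}\ge0$ and $b_t\in[\pi_{\min},1)$, the argument of the logarithm is at least one. Hence $a_t\in[0,1]$ and $b_{t-1}\in[b_t,1)$, and the recursion is well defined. The belief $b_0$ is continuous in $x$. It equals $\pi_{\min}$ at $x=\pi_{\min}$ and is at least $\pi_0$ at $x=\pi_0$, so some $x$ gives $b_0=\pi_0$.

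For such an $x$, the $b_t$ are the posteriors of $\boldsymbol a$. By construction, for $t<T$ we have $D_t\ge0$, with equality if $a_t<1$. Thus $\boldsymbol a$ satisfies (6) for $t<T$, and Lemmas 1 and 2 give the bound. ■

## 4 Concluding Remarks

For priors in $(\pi_{\min},1)$, the optimal plan is the only sequence in $[0,1]$ that satisfies the sign conditions (6). Discounting drives both halves of this statement. It makes marginal payoffs vanish in the distant future, which gives necessity. It also magnifies any gap between two candidate plans by at least $1/\delta$ per period, which gives uniqueness. The convergence of beliefs to $\pi_{\min}$ follows from (6) and need not be imposed as a boundary condition.

The identity (8) uses the fact that failure probabilities depend only on cumulative exploration time. We make no claim about other breakthrough technologies or about models with several agents.

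## 5 Appendix

**Proof of Proposition 3.**

*Step 1: Existence and uniqueness.* The $t$-th term of the series in (3) is a continuous function of $a_1,\dots,a_t$ and is bounded by $\gamma\delta^{t-1}$. The series therefore converges uniformly, and $V$ is continuous on $[0,1]^{\mathbb N}$ in the product topology. This space is compact, so an optimal plan $\boldsymbol\alpha$ exists. It is unique by Lemmas 1 and 2. The bounds on $\pi_t$ follow from Proposition 2.

*Step 2: The switching period and the recursion.* If $\alpha_t<1=\alpha_{t+1}$, then (5) and (9) give

$$0=D_t>\delta\lambda-(e^\lambda-1)+k_t\ge D_{t+1}\ge0,$$

which is impossible. The full-time periods thus form an initial segment of $\mathbb N$. This segment is finite by Proposition 2; let $\tau$ be its length. For $t>\tau$, Proposition 1 gives $\alpha_t\in(0,1)$ and $D_t=0$. Solving $D_t=0$ for $e^{\lambda\alpha_t}$ and taking logarithms gives (10). Equation (11) is a rearrangement of (2). Any $\tau$ with the stated properties equals the number of full-time periods, so it is unique.

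*Step 3: Scenario I.* Suppose $\tau\ge1$. Then $\alpha_\tau=1>\alpha_{\tau+1}$, and (2) gives $1/\pi_\tau\ge1+e^\lambda(1/\pi_0-1)$. Hence

$$\begin{aligned}
0\le D_\tau&=1+\delta\lambda(\gamma-1+\alpha_{\tau+1})-e^\lambda-\frac{1-\delta}{\pi_\tau}\\
&<1+\delta\lambda\gamma-e^\lambda-(1-\delta)\Big(1-e^\lambda+\frac{e^\lambda}{\pi_0}\Big)\\
&=\frac{e^\lambda}{\pi_0}\Big[\delta\pi_0\big(e^{-\lambda}(1+\lambda\gamma)-1\big)-(1-\delta)\Big].
\end{aligned}$$

The last bracket is therefore positive, which is Scenario II. So $\tau=0$ in Scenario I. ■

## References

Benkert, J.-M. and Letina, I. (2025). Never-ending search for innovation. arXiv:2412.03227.

Bonatti, A. and Hörner, J. (2011). Collaborating. *American Economic Review*, 101(2):632–663.

Heidhues, P., Rady, S., and Strack, P. (2015). Strategic experimentation with private payoffs. *Journal of Economic Theory*, 159:531–551.

Hu, A. and Zou, L. (2024). Optimal allocation strategies in a discrete-time exponential bandit problem. Working paper, September 17, 2024.

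Hu, A. and Zou, L. (2025). Efficient resource allocation in discrete-time breakthrough bandit models. Working paper, January 27, 2025.

Keller, G., Rady, S., and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica*, 73(1):39–68.

Stokey, N. L. and Lucas, R. E., with Prescott, E. C. (1989). *Recursive Methods in Economic Dynamics*. Harvard University Press.
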